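# Testing One Hidden Layer ReLU Networks on Random Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that learn a neural network from queries are promised that the black box contains one. We ask whether this promise can be checked, and prove an analogue of the low-degree test for one hidden layer ReLU networks. If a function on $\mathbb R^d$ is close to a width-$k$ network on most two-dimensional planes, then it is close to a single network of the same width. The loss is polynomial in $k$ and does not depend on the dimension or on the size of the weights. The statement is false for lines. As a consequence, $\mathrm{poly}(k/\epsilon)$ nonadaptive queries and polynomial time suffice to distinguish width-$k$ networks from functions that differ from every such network on an $\epsilon$ fraction of Gaussian inputs.

## 1 Introduction

Let $\sigma(t)=\max(t,0)$, and let $\mathcal N_k$ be the class of one hidden layer networks of width $k$,
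$$F(x)=\langle w_0,x\rangle-b_0+\sum_{i=1}^k s_i\,\sigma(\langle w_i,x\rangle-b_i),\qquad s_i\in\{\pm1\},$$
with arbitrary real weights and biases. The affine term is not counted in the width; it can be traded for two more neurons.

Chen, Klivans and Meka [CKM21] showed that any such network can be learned over Gaussian inputs with $\mathrm{poly}(d,k,R,B,1/\epsilon)$ queries, where $R$ and $B$ bound the weights and biases. Their algorithm finds all the neurons it needs in a thin neighborhood of one random line. So once we know that a function is a network, a very small part of space describes it. Here we ask about the converse: *if the low-dimensional restrictions of a function are small networks, must the function be one?*

The answer is no for lines and yes for planes. To state this we need a distribution on planes, and we use the uniform one on projective space. For $z=(z_0,\dots,z_d)$ write $[z]=(z_1,\dots,z_d)/z_0$. Let $\mu$ be the law of $[z]$ for standard Gaussian $z$; this is the standard multivariate Cauchy distribution. A *random plane* is $P=\{[z]:z\in V,\ z_0\neq0\}$, where $V\subseteq\mathbb R^{d+1}$ is a uniformly random three-dimensional subspace. Let $\mu_P$ be the law of $[z]$ for $z$ standard Gaussian in $V$.

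Throughout, $d\ge2$, $k\ge1$, $0<\epsilon\le1/2$ and $\eta\ge0$. The function $f:\mathbb R^d\to\mathbb R$ is only assumed to be Borel, and $C$ denotes a large absolute constant.

**Theorem 1.1 (Plane test).** *Suppose that a network $N_P\in\mathcal N_k$ is assigned measurably to each plane $P$, and that*
$$\Pr_{P,\ x\sim\mu_P}\big[|f(x)-N_P(x)|>\eta\big]\le(\epsilon/k)^C .$$
*Then there is a single $F\in\mathcal N_k$ with*
$$\Pr_{x\sim\mu}\big[|f(x)-F(x)|>(k/\epsilon)^C\eta\big]\le\epsilon .$$

For $\eta=0$, both the hypothesis and the conclusion concern exact equality. From Theorem 1.1 we obtain a tester in the Gaussian setting of [CKM21].

**Theorem 1.2 (Testing from queries).** *There is a randomized algorithm that, given $k,\epsilon,\eta$, makes $(k/\epsilon)^C$ nonadaptive queries to $f$ and performs $d\,(k/\epsilon)^C$ real arithmetic operations. With probability at least $2/3$,*

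1. *it accepts if $\sup_x|f(x)-F(x)|\le\eta$ for some $F\in\mathcal N_k$;*
2. *it rejects if $\Pr_{x\sim\mathcal N(0,\mathrm{Id})}[|f(x)-F(x)|>(k/\epsilon)^C\eta]>\epsilon$ for every $F\in\mathcal N_k$.*

The query complexity involves none of $d$, $R$ and $B$. In contrast, learning even a linear function takes $\Omega(d)$ queries.

### 1.1 Our Approach

Fix a random reference line and place a fine grid on it. For a true network, the changes in the gradient between neighboring grid points reveal the neurons, as in [CKM21]. We apply this recipe to $f$ to define a candidate $F$. To compare $F$ with $f$ at a random point $y$, we observe that $y$ and the reference line span a random plane $P$. If the recipe commutes with restriction to $P$, then it reconstructs $N_P$ there, and $F(y)$ is close to $N_P(y)$ and hence to $f(y)$.

There are three obstacles.

1. The function $f$ has no gradient, and the networks on different planes need not share any parameters.
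2. Large weights can cancel. For affine $a$ and $\ell$, the function $\sigma(T\ell+a)-\sigma(T\ell)$ tends to the discontinuous function $a\cdot\mathbf 1[\ell>0]$ as $T\to\infty$ (such limits are studied in [DJK23]). The change in gradient reveals $a$ and says nothing about $\ell$.
3. A term of this kind costs two neurons, and we may use only $k$ in total.

For the first, we prove a dimension-free stability result for polynomials of degree at most two (Lemma 2.2). It shows that the finite differences of $f$ at a typical point are linear in the direction.

The second obstacle is the main one. Hyperplanes can accumulate at many scales, so a cluster of them need not be isolated at any polynomial scale. We avoid choosing a scale. Move from a point $x$ in a direction $u$, record where the gradient differs from its value at $x$, and integrate this against $ds/s^2$, where $s$ is the distance travelled. The reciprocal of the time needed to hit a hyperplane is linear in $u$. Consequently, on each plane the integral is close to the absolute value of a linear function of $u$ (Lemma 3.4). Its square is then close to a quadratic on every typical plane, hence to a global quadratic, and this quadratic encodes the missing direction $\ell$.

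For the third, we show that whenever the global $\ell$ and $a$ are not nearly parallel, a typical $N_P$ also spends two neurons on the cluster.

### 1.2 Comparison to Previous Approaches

Theorem 1.1 is modeled on the line and plane tests for polynomials over finite fields [RS96, RaS97]. Over the reals, linear functions and polynomials can be tested with a dimension-free number of queries [FY20, ABF+23], as can Gaussian halfspaces [MORS10]. For polynomials it is enough to look at lines. For networks it is not.

**Example 1.3.** The function $f(x)=\max(0,x_1,x_2)$ on $\mathbb R^2$ has at most two breakpoints on any line, so all its line restrictions belong to $\mathcal N_2$. Suppose that networks $F_m\in\mathcal N_2$ satisfied $\mu\{F_m\ne f\}\to0$. Along a subsequence, their two breaklines converge in the projective plane. Any closed disc avoiding the limit lines eventually lies in one linear region of $F_m$, so $f$ is affine on it. This is impossible, because $f$ bends along three different lines.

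The closest general testers are those of De, Mossel and Neeman [DMN19, DMN21] for bounded functions that depend on $k$ linear directions. They test any class of such functions with smoothness parameter $s$ using $k^{\mathrm{poly}(s/\epsilon)}$ queries. Theorem 1.2 is polynomial in $k/\epsilon$ and needs no bound on smoothness or range. Czumaj and Sohler [CS25] test ReLU networks in a different model, where the tester reads weights rather than function values.

Extraction algorithms [MSDH19, CJM20, DG21, CKM21] assume that the target is a network, and their query complexity grows with $d$. We take from them the idea of reading neurons off gradient changes along a line. A version along Gaussian half-circles also appears in [Neg26]. We know of no earlier local-to-global theorem of this kind for networks.

**Remark 1.4.** The "bump" example of [CKM21] shows that learning in square loss requires bounds on the weights, since a thin, tall bump is hard to find. We measure the fraction of inputs on which two functions differ, so thin bumps are harmless. Unbounded weights instead cause the second obstacle above.

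**Limitations.** Our exponents are large and we have not optimized them. We do not know whether the disagreement allowed in Theorem 1.1 must shrink polynomially with $k$. The tester uses heavy-tailed queries, so it needs access to $f$ well outside the Gaussian bulk.

## 2 Preliminaries

**Notation.** All Gaussian vectors and matrices are standard. We put $K=k+1$ and let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. Twice we will choose a polynomial as a function of a point $x$. The admissible choices form a Borel set, so this can be done measurably by the Jankov–von Neumann theorem [Kec95, Theorem 18.1].

### 2.1 Networks, Planes, and Cells

The *homogenization* of $f$ is $\tilde f(z)=|z_0|f([z])$. Since $\sigma(t)=(t+|t|)/2$, the homogenization of $N_P$, restricted to $V$, has the form
$$\sum_{i=0}^k\alpha_i(z)\operatorname{sgn}\ell_i(z).$$
Here $\alpha_i$ and $\ell_i\neq0$ are linear, $\ell_0(z)=z_0$, and $\alpha_i$ is a multiple of $\ell_i$ for $i\ge1$.

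We generate $V$ as the range of a Gaussian matrix $G\in\mathbb R^{(d+1)\times3}$ and use coordinates $z=G\theta$. The homogenized network becomes
$$N(\theta)=\langle A(\theta),\theta\rangle,\qquad A(\theta)=\sum_{i=0}^k a_i\operatorname{sgn}\langle n_i,\theta\rangle ,$$
where the $n_i\in\mathbb R^3$ are unit vectors and $a_i\in\mathbb Rn_i$ for $i\ge1$. We are free to negate $a_i$ and $n_i$ together.

The great circles $n_i^\perp\cap\mathbb S^2$ cut the sphere into at most $K^2$ *cells*, and $A$ is constant on each cell. A *vertex* is an intersection point of two distinct circles.

For fixed $\theta\in\mathbb S^2$, the vector $G\theta$ is Gaussian, and given $P$ the point $[G\theta]$ has law $\mu_P$. Orthonormal vectors are mapped by $G$ to independent Gaussians.

**Fact 2.1.** *Let $\xi$ be a normal $n_i$, a vertex, or the difference of the values of $A$ on two cells. For a fixed unit vector $p$, and conditionally on $P$, the ratio $|\langle\xi,p\rangle|/\|\xi\|$ is uniform on $[0,1]$ whenever $\xi\ne0$. In particular, the component of $\xi$ in $p^\perp$ is shorter than $t\|\xi\|$ with probability at most $t^2$.*

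*Proof.* Replacing $G$ by $GO$, for a Haar-random orthogonal $O$, preserves the law of $G$ and the plane $P$. It replaces $\xi$ by $O^\top\xi$. Finally, a coordinate of a uniform point of $\mathbb S^2$ is uniform on $[-1,1]$. ∎

### 2.2 Concentration on Gaussian Circles

A *Gaussian circle* is a curve $u_t=u\cos t+v\sin t$, where $u,v$ are independent Gaussians. The next lemma makes no integrability assumption. Its first step is the rotation argument of Fernique [Fer70].

**Lemma 2.2.** *Let $r\in\{1,2\}$, $\alpha\ge0$ and $0<\beta\le1$, and let $\varphi$ be a measurable function on a Euclidean space. Suppose that, with probability at least $1-\beta$ over a Gaussian circle, some trigonometric polynomial $T$ of degree at most $r$ satisfies $|\varphi(u_t)-T(t)|\le\alpha$ for all but a $\beta$ fraction of $t$. Then some polynomial $Q$ of degree at most $r$ satisfies*
$$\Pr_u\big[|\varphi(u)-Q(u)|>C\alpha\log^C(2/\beta)\big]\le C\beta .$$

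*Proof.* We may assume that $\beta$ is below a small absolute constant. Call a circle good if $T$ exists, and put $\rho(s)=\Pr[|\varphi(u)|>s]$.

*Tails.* By the Remez inequality, there is $\kappa>0$ such that every nonzero trigonometric polynomial of degree at most two has $|T|>\kappa\|T\|_\infty$ on at least $7/8$ of the circle. Let $b=1+2/\kappa$ and $s\ge\alpha$.

On a good circle with $\|T\|_\infty>(b-1)s$, we have $|\varphi(u_t)|>s$ for at least $3/4$ of all $t$. So for at least half of all $t$, this holds at both $t$ and $t+\pi/2$. The points $u_t$ and $u_{t+\pi/2}$ are independent, so such circles have probability at most $2\rho(s)^2$. It follows that
$$\rho(bs)\le2\rho(s)^2+2\beta .$$
By induction, if $s\geq\alpha$ and $\rho(s)\le1/8$, then
$$\rho(b^js)\le\tfrac14\,2^{-2^j}+4\beta\qquad(j\ge0).\tag{1}$$

*Halving the scale.* Take such an $s>0$, and put $S=b^js$ and $\psi=\varphi\,\mathbf 1[|\varphi|\le S]$. Approximate $\psi(u_t)$ by $T$ on good circles with $\|T\|_\infty\le(b-1)S$. Approximate it by zero on the other circles, which have probability at most $\beta+2\rho(S)^2$. The expected mean square error is at most
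$$\alpha^2+O\big(S^2(\beta+\rho(S))\big)\le\alpha^2+O\big(b^{2j}(\beta+2^{-2^j})\big)s^2.\tag{2}$$

Let $W_m$ be the Hermite weight of $\psi$ in degree $m$. Then $\mathbb E\,\psi(u_t)\psi(u_{t'})=\sum_mW_m\cos^m(t-t')$. Hence the expected Fourier weight of $t\mapsto\psi(u_t)$ outside the frequencies $[-r,r]$ is $\sum_mW_m\Pr[|X_m|>r]$, where $X_m$ is a sum of $m$ random signs. These probabilities are bounded below by an absolute constant for $m>r$.

Let $Q$ be the part of $\psi$ of Hermite degree at most $r$. We conclude that $\|\psi-Q\|_2^2$ is at most a constant times (2). Choose $j$ to be a large constant, and then take the bound on $\beta$ small enough. If $s\ge C'\alpha$ for a large constant $C'$, we get $\|\psi-Q\|_2\le s/8$ and $\rho(S)\le1/16$. By Chebyshev's inequality,
$$\Pr[|\varphi-Q|>s/2]\le1/8 .$$

*Iteration.* The function $\varphi-Q$ satisfies the same hypothesis as $\varphi$. Starting from a large $s$ and halving repeatedly, we obtain $Q$ with $\Pr[|\varphi-Q|>C'\alpha]\le1/8$.

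If $\alpha=0$ the iteration is infinite. In that case the correction made at scale $s$ has $L^2$ norm at most $b^js$, so the polynomials converge, and Fatou's lemma gives the same conclusion.

Finally, apply (1) to $\varphi-Q$ with $s=C'\alpha$ and $j=\lceil\log_2\log_2(2/\beta)\rceil$. ∎

## 3 From Planes to a Global Network

In this section we prove Theorem 1.1. Fix
$$\lambda=\lceil C_0K/\epsilon^2\rceil,\qquad M=\lambda^{C_1},\qquad\delta=M^{-C_2},\qquad\Theta=\eta\,\delta^{-C_3},\qquad\Lambda=\lambda M .$$
We use three conventions, whose implied constants do not depend on the integers $C_i$.

- $a\lesssim b$ means $a\le\lambda^{O(1)}b$.
- An event is *rare* if its probability is at most $M^{O(1)}\delta^{\Omega(1)}$.
- $a\approx b$ means $\|a-b\|\le\eta\,\delta^{-O(1)}$. For $\eta=0$ this is equality.

We choose $C_1$ so that every factor hidden by $\lesssim$ is at most $M^{1/100}$. We then choose $C_2\ge10$ so that each rare event below has probability at most $M^{-4}$. Next we choose $C_3$ so that every error hidden by $\approx$ is at most $\delta\Theta$. Last, we take $C_0$ large, so that in particular $\log M\le\lambda$.

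We may assume that the probability in the hypothesis of Theorem 1.1 is at most $\delta$. A Gaussian $z$ rarely has $|z_0|>1/\delta$. Thus for each fixed unit vector $\theta$, outside a rare event,
$$\tilde f(G\theta)\approx N(\theta).\tag{3}$$

### 3.1 Constructing a Gradient

We first build a substitute for the gradient of $\tilde f$ that does not depend on the plane.

**Lemma 3.1.** *There is a measurable $g:\mathbb R^{d+1}\to\mathbb R^{d+1}$ such that, for any fixed orthonormal $p,q\in\mathbb R^3$, outside a rare event*
$$\langle g(Gp),Gq\rangle\approx\langle A(p),q\rangle .$$

*Proof.* Define
$$D(x,u)=\frac{\tilde f(x\cos\delta+u\sin\delta)-\tilde f(x\cos\delta-u\sin\delta)}{2\sin\delta}.$$
By Fact 2.1, the points $p\cos\delta\pm q\sin\delta$ lie in the cell of $p$ except with probability $O(K\delta)$. By (3), outside a rare event,
$$D(Gp,Gq)\approx\langle A(p),q\rangle.\tag{4}$$

Condition on $Gp=x$ and let $q$ run over the unit circle of $p^\perp$. Then $Gq$ traces a Gaussian circle, and the right side of (4) is a trigonometric polynomial of degree one. Write the failure bound in (4) as $\beta^3$. By two applications of Markov's inequality, $D(x,\cdot)$ satisfies the hypothesis of Lemma 2.2, with this $\beta$ and with $\alpha\approx0$, for all but a $\beta$ fraction of $x$.

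Since $D(x,\cdot)$ is odd, we may replace the resulting affine function by its odd part $\langle g(x),\cdot\rangle$. This at most doubles the failure probability. Set $g=0$ for the remaining $x$. Then for independent Gaussians $x,u$, outside a rare event,
$$D(x,u)\approx\langle g(x),u\rangle.\tag{5}$$
Combining (4) and (5) proves the lemma. ∎

Lemma 3.1 only describes components of $g$ along the plane. The next lemma shows that the whole vector is essentially constant on cells.

**Lemma 3.2.** *For any fixed unit vectors $p,p'$, outside a rare event, $A(p)=A(p')$ implies $g(Gp)\approx g(Gp')$.*

*Proof.* Let $q$ be a unit vector orthogonal to $p$ and $p'$. Let $G'$ agree with $G$ on $q^\perp$, and let $G'q=y$ be a fresh Gaussian. Write $A'$ for the analogue of $A$ for $G'$. We discard a constant number of rare events.

By (3) and Lemma 3.1, the projection of $A(p)$ to $q^\perp$ is determined up to $\approx$ by the numbers $\tilde f(Gp)$ and $\langle g(Gp),G(q\times p)\rangle$. These numbers are the same for $G'$. The same holds at $p'$.

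So if $A(p)=A(p')$, then $\xi=A'(p)-A'(p')$ satisfies $\langle\xi,p\rangle\approx0$. By Fact 2.1 and a union bound over at most $K^4$ pairs of cells, $\|\xi\|\le|\langle\xi,p\rangle|/\delta$. Hence $\xi\approx0$, and Lemma 3.1 for $G'$ gives
$$\langle g(Gp)-g(Gp'),y\rangle\approx\langle\xi,q\rangle\approx0 .$$
As $y$ is independent of $G$, the left side has magnitude at least $\delta\|g(Gp)-g(Gp')\|$ except with probability $\delta$. ∎

### 3.2 The Direction of a Cluster

Call $p\in\mathbb S^2$ *regular* if $|\langle n_i,p\rangle|\ge1/\Lambda$ for all $i$, and every vertex has a component of length at least $\gamma=1/(\lambda\sqrt M)$ in $p^\perp$. By Fact 2.1, a fixed $p$ fails to be regular with probability at most $K/\Lambda+K^2\gamma^2=O(K/\Lambda)$.

For regular $p$, define $m_i\in p^\perp$ by
$$\langle m_i,q\rangle=-\langle n_i,q\rangle/\langle n_i,p\rangle\qquad(q\in p^\perp).$$
Then $\|m_i\|\le\Lambda$. Circle $i$ separates $p$ from the direction $p+q/c$ exactly when $c$ lies between $0$ and $\langle m_i,q\rangle$. We call the circle *near* if $\|m_i\|>H$, where $H=\lambda M^{3/4}$.

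Let $\omega(t)=\min(1,t/\Theta)$, or $\omega(t)=\mathbf 1[t>0]$ if $\eta=0$. The integral described in Section 1.1 is
$$\Gamma(x,u)=\int_{-\Lambda}^{\Lambda}\omega\left(\Big\|g\Big(\frac{x+u/c}{\sqrt{1+c^{-2}}}\Big)-g(x)\Big\|\right)dc .$$
It is even in $u$, and its definition does not refer to a plane. The goal of this subsection is the following.

**Lemma 3.3.** *There is a measurable family of symmetric matrices $S(x)$ with the following property. Fix an orthonormal basis $p,q,q'$, and put $q_\pm=(q\pm q')/\sqrt2$. With probability $1-O(K/\Lambda)$, the point $p$ is regular and there is $m\in p^\perp$ with $\|m\|\lesssim M$ such that:*

1. *The lines $\mathbb Rm_i$ of the near circles make angles $O(M^{-1/4})$ with one another, and $m$ has distance $\lesssim M^{3/4}$ from each of them.*
2. $\big|\Gamma(Gp,Gq)-|\langle m,q\rangle|\big|\lesssim M^{3/4}$.
3. *The following three numbers differ by $\lesssim M^{7/4}$:*
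$$\langle S(Gp)Gq,Gq'\rangle,\qquad\langle m,q\rangle\langle m,q'\rangle,\qquad\tfrac12\big(\Gamma(Gp,Gq_+)^2-\Gamma(Gp,Gq_-)^2\big).$$

We begin with a deterministic statement in which the integrand is exactly constant on cells.

**Lemma 3.4.** *Let $p$ be regular. Give each cell a weight in $[0,1]$, with weight zero for the cell of $p$. For unit $q\in p^\perp$, let $\Gamma^\circ(q)$ be the integral over $c\in[-\Lambda,\Lambda]$ of the weight of the cell in direction $p+q/c$. Then there is $m\in p^\perp$ with $\|m\|\le K\Lambda$ that satisfies item 1 of Lemma 3.3 and*
$$\big|\Gamma^\circ(q)-|\langle m,q\rangle|\big|=O(KH)\qquad\text{for all unit }q\in p^\perp .$$

*Proof.* If no circle is near, the integrand vanishes for $|c|>H$, and we take $m=0$.

Otherwise, call a unit vector $q\in p^\perp$ critical if it is orthogonal to a near $m_i$, or to a nonzero difference of two of them. Suppose that distinct near circles $i,i'$ meet at the vertex $ap+bq$, where $q\in p^\perp$ is a unit vector and $b\ge\gamma$. Then
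$$\langle m_i,q\rangle=\langle m_{i'},q\rangle=a/b .$$
So $q$ is the critical direction for $m_i-m_{i'}$. It is also orthogonal to both $m_i$ and $m_{i'}$ up to an angle $O(1/(\gamma H))=O(M^{-1/4})$.

This proves the claim about angles in item 1. It also shows that all critical directions lie in two antipodal arcs of length $O(M^{-1/4})$. On these short arcs, $|\langle m_i,q\rangle|=O(H)$ for every $i$, because $\Lambda M^{-1/4}=H$.

Let $U$ and $-U$ be the two remaining arcs. As $q$ ranges over $U$, the numbers $0$ and $\langle m_i,q\rangle$, for near $i$, keep the same order. Each gap between consecutive numbers therefore has a length that is linear in $q$, and corresponds to a fixed set of separating near circles. Give the gap the weight of the cell separated from $p$ by exactly those circles, or weight zero if there is no such cell.

The weighted sum of the gap lengths equals $\langle m,q\rangle\ge0$ on $U$, where $m$ is a combination of the near $m_i$ with coefficients in $[-1,1]$. For $|c|>H$, only near circles can separate $p$ from $p+q/c$. Hence $|\Gamma^\circ(q)-\langle m,q\rangle|\le2H$ on $U$.

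Since $\Gamma^\circ$ is even, the claimed bound also holds on $-U$. On the short arcs, both $\Gamma^\circ(q)$ and $|\langle m,q\rangle|$ are $O(KH)$. Finally, each near $m_{i'}$ is within $O(H)$ of each near line $\mathbb Rm_i$, so $m$ is within $O(KH)$ of it. ∎

*Proof of Lemma 3.3.* Let $\nu$ be the law of the direction of $p+u/c$, where $u$ is a uniform unit vector in $p^\perp$ and $c$ is uniform in $[-\Lambda,\Lambda]$. Put $W(\theta)=\omega(\|g(G\theta)-g(Gp)\|)$. Give the cell of $p$ weight zero. Give every other cell $Z$ the weight $\omega_Z$ equal to the $\nu$-average of $W$ on $Z$, or zero if $\nu(Z)=0$.

By Lemma 3.2, for fixed $\theta,\theta'$ it is rare that they share a cell while $|W(\theta)-W(\theta')|>\delta$. Since $W(p)=0$, this controls $W$ on the cell of $p$. For any other cell $Z$, let $I_Z=\iint_{Z\times Z}|W(\theta)-W(\theta')|\,d\nu\,d\nu$. Then
$$\int_Z|W-\omega_Z|\,d\nu\le\min\big(\nu(Z),\,I_Z/\nu(Z)\big)\le\sqrt{I_Z}.$$
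Sum over the at most $K^2$ cells and apply Cauchy–Schwarz and Jensen's inequality. This gives
$$\mathbb E_{G,u}\,|\Gamma(Gp,Gu)-\Gamma^\circ(u)|\le M^{O(1)}\delta^{\Omega(1)} .$$
By invariance under rotations about $p$, the same bound holds for each fixed $u$. Therefore
$$\Pr\big[|\Gamma(Gp,Gu)-\Gamma^\circ(u)|>1\big]\le M^{-4}.\tag{6}$$

Call $G$ good if $p$ is regular and the event in (6) occurs for at most an $M^{-2}$ fraction of $u$. Then $G$ is good with probability $1-O(K/\Lambda)$. For good $G$, let $m$ be given by Lemma 3.4. For all but that fraction of $u$,
$$|\Gamma(Gp,Gu)^2-\langle m,u\rangle^2|\lesssim M^{7/4}.$$

Now apply Lemma 2.2 to $\Gamma(x,\cdot)^2$, with $r=2$ and
$$\beta(x)=\min\big(1,\ M^{-2}+\Pr[G\text{ is not good}\mid Gp=x]\big).$$
Note that $\mathbb E\beta(x)=O(K/\Lambda)$ and $\log(2/\beta(x))\lesssim1$. Since $\Gamma(x,\cdot)$ is even, we may pass to the even part of the resulting polynomial. We obtain $S(x)$ and $c(x)$ such that, for independent Gaussians $x,v$, with probability $1-O(K/\Lambda)$,
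$$|\Gamma(x,v)^2-\langle S(x)v,v\rangle-c(x)|\lesssim M^{7/4}.\tag{7}$$

Item 1 is part of Lemma 3.4. Item 2 follows from that lemma and (6) at $u=q$. For item 3, apply Lemma 3.4 and (6) at $u=q_\pm$, apply (7) at $(Gp,Gq_\pm)$, and subtract. ∎

### 3.3 Putting Everything Together

We now define the candidate network. Let $h=\pi/M$. For $0\le j\le M$, put
$$p_j=(\cos jh,\sin jh,0),\qquad q_j=(-\sin jh,\cos jh,0),\qquad x_j=Gp_j,\qquad v_j=Gq_j .$$
The vectors $x_j,v_j$ depend only on the reference pair $\mathcal L=(Ge_1,Ge_2)$, which is independent of the test point $y=Ge_3$. For $j<M$, put
$$J_j=g(x_{j+1})-g(x_j),\qquad w_j=S(x_j)v_j .$$
Call $j$ *active* if $\|J_j\|>\Theta$. We assign to each $j$ a vector $\hat w_j$ and a cost.

- Almost surely there is exactly one index $j_\infty$ for which the coordinate $z_0$ changes sign between $x_j$ and $x_{j+1}$. For this index let $\hat w_j=\pm(1,0,\dots,0)$, with the sign chosen so that $\langle\hat w_j,x_{j+1}\rangle>0$. Its cost is $0$.
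- Any other index is *simple* if $w_j$ is within distance $M^{15/8}$ of $\mathbb RJ_j$. In that case $\hat w_j$ is the projection of $w_j$ to $\mathbb RJ_j$, and the cost is $1$.
- For the remaining indices, $\hat w_j=w_j$ and the cost is $2$.

The candidate, in homogeneous form, is
$$\Phi(z)=\frac12\sum_{j\text{ active}}\langle J_j,z\rangle\operatorname{sgn}\langle\hat w_j,z\rangle.\tag{8}$$

*Proof of Theorem 1.1.* Let $\mathcal E$ be the event that the following hold for all $i$ and $j$.

- **(a)** The conclusion of Lemma 3.3 holds for the basis $(p_j,q_j,e_3)$.
- **(b)** $1/\lambda\le|\langle n_i,e_3\rangle|\le1-1/\lambda$.
- **(c)** Relation (3) holds at $e_3$ and at $p_j$. The conclusion of Lemma 3.1 holds for $(p_j,q_j)$ and for $(p_j,e_3)$.
- **(d)** The implication in Lemma 3.2 holds for $(p_j,p_{j+1})$. It also holds for $p_{j+1}$ and the direction of $p_j+q_j/c$, for at least half of all $c\in(\cot h,\cot(h-1/\Lambda))$.
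- **(e)** $M^{-2}\|J_j\|\le|\langle J_j,y\rangle|\le\lambda\|J_j\|$ and $|\langle w_j-\hat w_j,y\rangle|\le\lambda\|w_j-\hat w_j\|$.

Items (a) and (b) fail with probability $O(K/\lambda)$. Items (c) and (d) fail rarely, using Markov's inequality for (d). Item (e) fails with probability $O(1/\lambda)$, because $y$ is independent of $\mathcal L$. Thus $\Pr[\mathcal E^c]\le\epsilon^2/8$, and with probability at least $1-\epsilon/2$ over $\mathcal L$,
$$\Pr[\mathcal E^c\mid\mathcal L]\le\epsilon/4.\tag{9}$$
Fix any such $\mathcal L$.

**The network on the plane.** Assume $\mathcal E$. Since $p_M=-p_0$, each circle separates $p_j$ from $p_{j+1}$ for exactly one $j$. Let $I_j$ be the set of indices of the circles that do so. Note that $0\in I_{j_\infty}$.

For $i\in I_j$, orient $n_i$ so that $\langle n_i,p_j\rangle<0<\langle n_i,p_{j+1}\rangle$. Then $\langle n_i,q_j\rangle>|\langle n_i,p_j\rangle|\cot h$. Hence circle $i$ is near at $p_j$, and by (b),
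$$\langle n_i,q_j\rangle\ge1/\lambda,\qquad|\langle n_i,e_3\rangle|\ge1/\lambda.\tag{10}$$
In the basis $(q_j,e_3)$, the vector $m_i$ is a positive multiple of $(\langle n_i,q_j\rangle,\langle n_i,e_3\rangle)$. By (10) and the angle bound in Lemma 3.3, the sign $s_j=\operatorname{sgn}\langle n_i,e_3\rangle$ is the same for all $i\in I_j$.

Put $E_j=A(p_{j+1})-A(p_j)=2\sum_{i\in I_j}a_i$. Using (c), we get
$$\tilde f(y)\approx N(e_3)=\frac12\sum_{j:\,I_j\ne\emptyset}s_j\langle E_j,e_3\rangle,\qquad\langle E_j,e_3\rangle\approx\langle J_j,y\rangle.\tag{11}$$

**Accuracy.** Let $j$ be active. By (d), $I_j\neq\emptyset$, so there are at most $K$ active indices.

The interval in (d) lies in $[0,\Lambda]$ and has length at least $1/(\Lambda h^2)\gtrsim M$. The corresponding directions are within distance $1/\Lambda$ of the regular point $p_{j+1}$, so they lie in its cell. By (d), the integrand of $\Gamma(x_j,v_j)$ is at least $1-\delta$ on half of this interval. Hence $\Gamma(x_j,v_j)\gtrsim M$.

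Take $i\in I_j$, and let $m$ be the vector given by (a). By items 1 and 2 of Lemma 3.3, $m$ has distance $\lesssim M^{3/4}$ from a multiple of $m_i$ of length $\gtrsim M$. By (10),
$$s_j\langle m,q_j\rangle\langle m,e_3\rangle\gtrsim M^2 .$$
Item 3 now gives $s_j\langle w_j,y\rangle\gtrsim M^2$.

For $j\ne j_\infty$, passing from $w_j$ to $\hat w_j$ changes this inner product by at most $\lambda M^{15/8}$. So $\operatorname{sgn}\langle\hat w_j,y\rangle=s_j$. For $j=j_\infty$, the same equality holds by the orientation of $n_0$.

Each inactive index has $|\langle J_j,y\rangle|\le\lambda\Theta$. Comparing (8) with (11), we conclude that on $\mathcal E$,
$$|\tilde f(y)-\Phi(y)|=O(K\lambda\Theta).\tag{12}$$

**Width.** We claim that the active indices have total cost at most $k$. Define
$$t_j=\sin h\,\tilde f(x_{j+1})+\cos h\,\langle g(x_{j+1}),v_{j+1}\rangle-\langle g(x_j),v_j\rangle,\qquad\kappa_j=\Gamma(x_j,v_j)^2/t_j ,$$
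with $\kappa_j=0$ if $t_j=0$. These numbers depend only on $\mathcal L$. Since $q_j=p_{j+1}\sin h+q_{j+1}\cos h$, item (c) gives $t_j\approx\langle E_j,q_j\rangle$.

Suppose that $\mathcal E$ holds, that $j\ne j_\infty$ is active, and that $I_j=\{i\}$ is a singleton. Then $i\geq1$, so $E_j$ is a multiple of $n_i$. By (e) and (11), $|\langle E_j,e_3\rangle|>\Theta/(2M^2)$. Therefore the slope
$$r=\frac{\langle n_i,e_3\rangle}{\langle n_i,q_j\rangle}=\frac{\langle E_j,e_3\rangle}{\langle E_j,q_j\rangle}$$
is well defined, and $|r|\le\lambda$ by (10).

The numbers $\langle J_j,y\rangle$ and $t_j$ approximate the numerator and denominator of the last fraction to within $\delta\Theta$. Hence $|\langle J_j,y\rangle/t_j-r|\lesssim M^2\delta$.

On the other hand, item 1 of Lemma 3.3 gives $|\langle m,e_3\rangle-r\langle m,q_j\rangle|\lesssim M^{3/4}$. Items 2 and 3 then give $|\langle w_j,y\rangle-r\,\Gamma(x_j,v_j)^2|\lesssim M^{7/4}$. Together these estimates yield
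$$|\langle w_j-\kappa_jJ_j,\,y\rangle|\lesssim M^{7/4}.\tag{13}$$

If $j$ has cost $2$, then $\|w_j-\kappa_jJ_j\|>M^{15/8}$. In that case (13) has probability $\lesssim M^{-1/8}$ over $y$, which is less than $1/(4K)$. By (9) and a union bound, there is a $y$ for which $\mathcal E$ holds and (13) fails for every active index of cost $2$.

For this $y$, every active $j\ne j_\infty$ has $|I_j|$ at least equal to its cost. These sets are disjoint subsets of $\{1,\dots,k\}$, which proves the claim.

**Back to ReLUs.** We have $\Phi(z)=|z_0|\,\Phi(1,[z])$. In $\Phi(1,x)$, the term $j_\infty$ is affine. A simple term is a multiple of the absolute value of an affine function, which is one neuron plus an affine function.

Every other term is $a\,\mathbf 1[\ell>0]-a/2$ wherever $\ell\neq0$, with $a(x)=\langle J_j,(1,x)\rangle$ and $\ell(x)=\langle w_j,(1,x)\rangle$. Replace $a\,\mathbf 1[\ell>0]$ by the two neurons
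$$\sigma(T\ell+a)-\sigma(T\ell),\qquad T=\lambda^2\|J_j\|/\|w_j\| .$$
This changes the term only where $T|\ell|\le|a|$, a set of $\mu$-measure $O(1/\lambda)$.

The result is a network $F\in\mathcal N_k$. We have $|y_0|\ge\epsilon/4$ except with probability $\epsilon/4$. By (9) and (12), $|f-F|=O(K\lambda\Theta/\epsilon)\le(k/\epsilon)^C\eta$ outside a set of $\mu$-measure $\epsilon$. ∎

## 4 Algorithm for Testing from Queries

The tester fits a network on each of several random planes and checks the fit. In Section 4.1 we show that the construction above does the fitting in polynomial time. In Section 4.2 we pass from $\mu$ to the Gaussian measure and prove Theorem 1.2.

### 4.1 Fitting a Network on a Plane

**Lemma 4.1.** *For $d=2$ there is a nonadaptive algorithm* FitPlane$(\epsilon)$ *that runs in time $(k/\epsilon)^C$ and always outputs some $F'\in\mathcal N_k$. If $\sup|f-F|\le\eta$ for some $F\in\mathcal N_k$, then with probability at least $1-\epsilon$,*
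$$\mu\{|f-F'|>(k/\epsilon)^C\eta\}\le\epsilon .$$

*Proof.* The hypothesis of Theorem 1.1 holds with $N_P=F$. The construction of Section 3.3 is explicit once $g$ and the $w_j$ are known. These are now vectors in $\mathbb R^3$, and we find them by interpolation. Recall that a $3\times3$ Gaussian matrix has least singular value at least $1/\lambda$ with probability $1-O(1/\lambda)$.

Draw Gaussians $u_1,u_2,u_3$. Define $g'(x)$ by the equations $\langle g'(x),u_a\rangle=D(x,u_a)$ for $a=1,2,3$; each evaluation takes six queries. By (5) and Markov's inequality, with probability $1-O(1/\lambda)$ over the $u_a$, we have $g'(x)\approx g(x)$ outside a rare set of $x$. In that case $g'$ also satisfies Lemma 3.1. That lemma is the only property of $g$ used in the rest of Section 3, so we may take $g=g'$.

Next draw $\mathcal L$ and three further Gaussians $y_1,y_2,y_3$. For all $j$ and $a$, estimate $\Gamma(x_j,(v_j\pm y_a)/\sqrt2)$ to within $1$. Sampling $\mathrm{poly}(M)$ values of $c$ achieves this with total failure probability at most $1/M$.

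By item 3 of Lemma 3.3, these estimates give every $\langle w_j,y_a\rangle$ with error $\lesssim M^{7/4}$, except with probability $O(K/\lambda)$. Solving the linear systems gives vectors $w'_j$ with $\|w'_j-w_j\|\lesssim M^{7/4}$.

The proof in Section 3.3 uses two facts about $w_j$: it is independent of the test point $y$, and $\langle w_j,y\rangle$ has distance $\lesssim M^{7/4}$ from $\langle m,q_j\rangle\langle m,e_3\rangle$. Both hold for $w'_j$ once we add the bounds $|\langle w'_j-w_j,y\rangle|\le\lambda\|w'_j-w_j\|$ to item (e).

So the algorithm builds the network from $g'$ and the $w'_j$, and outputs zero if the total cost exceeds $k$. It fails with probability at most $\epsilon/2+O(K/\lambda)\le\epsilon$. All query locations depend only on its random coins. ∎

Lemma 4.1 applies on almost every plane $P\subseteq\mathbb R^d$. To see this, choose an orthonormal basis of $V$ whose last two vectors have $z_0=0$. This identifies $P$ affinely with $\mathbb R^2$, and identifies $\mu_P$ with the two-dimensional measure $\mu$.

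### 4.2 The Tester

In high dimension, the Gaussian measure concentrates on a shell of very small $\mu$-measure. We therefore add a check that ties the values of $f$ on this shell to nearby values.

Let $c>0$ be a small absolute constant. With $C$ large enough for Theorem 1.1 and Lemma 4.1, set
$$s_0=c\epsilon/k,\quad\epsilon_1=c\epsilon s_0,\quad\delta_1=(\epsilon_1/k)^C,\quad\epsilon_2=\delta_1/200,\quad\eta_2=(k/\epsilon_2)^C\eta .$$

> **Algorithm 1:** TestNetwork$(k,\epsilon,\eta)$
>
> 1. Repeat $\lceil10/\delta_1\rceil$ times: draw a random plane $P$, and run FitPlane$(\epsilon_2)$ on $f|_P$ to obtain $F'$. Draw $x\sim\mu_P$, and reject if $|f(x)-F'(x)|>\eta_2$.
> 2. Repeat $\lceil10/\epsilon\rceil$ times: draw $x\sim\mathcal N(0,\mathrm{Id})$ and $s$ uniform in $[0,s_0]$. Reject if $|f(x)-2f((1+s)x)+f((1+2s)x)|>4\eta$.
> 3. Otherwise accept.

*Proof of Theorem 1.2.* The bounds on queries and time follow from Lemma 4.1.

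We first observe that any $F\in\mathcal N_k$ is affine on the segment from $x$ to $(1+2s)x$, except with probability $O(ks_0)$. Indeed, normalize a neuron so that $\|w\|=1$. It bends on the segment only if $\langle w,x\rangle$ lies between $b/(1+2s)$ and $b$. This has probability at most $2s|b|e^{-b^2/8}=O(s_0)$.

*Completeness.* Suppose that $\sup|f-F|\le\eta$. A round of Step 1 rejects with probability at most $2\epsilon_2$. A round of Step 2 rejects with probability $O(ks_0)$. For small $c$, the total is below $1/3$.

*Soundness.* Suppose that the algorithm accepts with probability more than $1/3$. Then a round of Step 1 rejects with probability at most $\delta_1$, and a round of Step 2 rejects with probability at most $\epsilon/4$.

Fix the coins of FitPlane so that the first bound still holds. Its output is then a measurable assignment $P\mapsto N_P$ that satisfies the hypothesis of Theorem 1.1 with parameters $\epsilon_1$ and $\eta_2$. So there is $F\in\mathcal N_k$ for which the set
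$$X=\{|f-F|>\eta_1\},\qquad\eta_1=(k/\epsilon_1)^C\eta_2,$$
has $\mu(X)\le\epsilon_1$.

The measure $\mu$ is the law of $x/|z_0|$ for independent Gaussians $x$ and $z_0$, and $1/|z_0|$ has density bounded below on $[1,2]$. Hence each of $(1+s)x$ and $(1+2s)x$ lies in $X$ with probability $O(\epsilon_1/s_0)$.

Suppose that neither point lies in $X$, that the check in Step 2 passes, and that $F$ is affine on the segment. Then $|f(x)-F(x)|\le4\eta+3\eta_1$. Therefore
$$\Pr_{x\sim\mathcal N(0,\mathrm{Id})}\big[|f(x)-F(x)|>4\eta+3\eta_1\big]\le\epsilon/4+O(ks_0)+O(\epsilon_1/s_0)\le\epsilon .$$
Since $4\eta+3\eta_1\le(k/\epsilon)^{O(1)}\eta$, the theorem follows. ∎
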